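\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\games}{\widetilde{\Gamma}}
\newcommand{\pbar}{\bar p_d}
\newcommand{\ptil}{\widetilde p_d}
\newcommand{\BR}{\mathrm{BR}}

\begin{document}

\title{\LARGE\bf Securing Connectivity against Multi-Facility Attacks: For which costs does moving first pay?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network with redundancy fails only when several facilities are lost together, so its operator must plan for coordinated attacks. We study the attacker-defender game of Wu and Amin in the case they left open, where both players choose arbitrary sets of facilities at linear cost. Our main result concerns systems that either work or fail, and whose cheapest disabling attack has a positive cost smaller than the damage. We find the exact defense cost below which the defender strictly gains by committing to a mixed strategy. The result holds if the minimal disabling sets form an ideal clutter, as they do for source-destination connectivity in every graph, or if no two sets of facilities have the same attack cost. For source-destination connectivity, the threshold and a Nash equilibrium can be computed in polynomial time, but with facility-dependent costs the size of the gain is NP-hard to compute in directed graphs. We solve the commitment problem on graphs exactly when the attacker strikes only minimal cuts, and recover half of the optimal saving against arbitrary attacks in undirected graphs. When damage is the number of additional connected components, attack costs are positive and defense costs are equal, we give both equilibrium losses in closed form.
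\end{abstract}

\section{Introduction}
This article concerns an infrastructure operator (defender) who secures facilities against an adversary (attacker) able to strike many of them at once. Transportation, power and communication networks are commonly built to survive the loss of any one component, so the attacks that matter most are coordinated. The defender can keep a randomized security plan hidden, which gives a normal form game. She can also deploy it proactively and let the attacker learn its distribution, which gives a sequential game. The second option is never worse for her \cite{vSZ}. We ask when it is strictly better.

Wu and Amin \cite{WA} answered this question for an attacker who targets one facility. They represent a mixed defense by its \emph{effort vector}, which lists the probability of securing each facility, and show that the defender has a first mover advantage when the cost of defense is below a threshold. They left multi-facility attacks open and identified the obstacle: two defenses with the same effort vector can give different payoffs, so one appears to need distributions over all subsets of facilities.

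Several lines of work bear on this problem. The value of an observable defense is studied in \cite{BOS,KYKCT}, and for intrusion detection with coordinated attacks in \cite{Lin}. With several attacks and payoffs that add over targets, Nash equilibria are easy to compute and optimal commitments are NP-hard \cite{KCP}. Non-additive damage has been treated for series and parallel systems \cite{BNA}, and for networks with a deterministic defense \cite{DG,BCCH}. Normal form games in which one player selects a flow, a spanning tree or a matroid base are solved in \cite{DA,DAJ,GWA,Sz}. To our knowledge, none of these works decides the first mover advantage when both players choose arbitrary sets of links in a general network.

We now summarize our results. The main one, Theorem~\ref{thm:main}, is about \emph{coherent systems}, which either work or fail. We normalize the damage from failure to 1 and assume that the cheapest disabling attack has cost in $(0,1)$. Let $p_d$ be the price of a unit of effort, $\delta$ the least effort that deters every attack, and $\nu$ the least effort that fractionally covers the cheapest minimal disabling sets. Suppose that the system is ideal, a class that includes source-destination connectivity in every graph, or that no two sets of facilities have the same attack cost. Then
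\[
\text{the defender has a first mover advantage}\quad\Longleftrightarrow\quad p_d\cdot\min\{\delta,\nu\}<1 .
\]
The term $\delta$ is the deterrence effect found in \cite{WA}. The term $\nu$ is a second effect. The defender accepts an attack, but steers it to a cheap set of facilities that she protects part of the time. An example shows that the equivalence can fail when neither hypothesis holds.

For the normal form game we treat all usage costs to which one more compromised facility adds between 0 and 1. Theorem~\ref{thm:NE} identifies those for which the game reduces to a linear program in which the cost of attacking a facility counts as free security effort on it. They include the loss of link-disjoint source-destination paths and the number of additional connected components.

The sequential game is harder. On a source-destination network, if the attacker strikes only minimal cuts, it is optimal either to deter him or to use a Nash effort vector with a suitable correlation. For an unrestricted attacker on an undirected network, the same construction obtains half of the optimal saving over no defense (Theorem~\ref{thm:SPE}). For an unrestricted attacker on a directed network with facility-dependent costs, computing the optimal loss is NP-hard (Theorem~\ref{thm:hard}). So it is easy to decide whether proactive defense helps on a network, and hard to compute by how much.

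Two further results concern graded damage. For connected components, and more generally for loss of matroid rank, Theorem~\ref{thm:matroid} gives both equilibrium losses and the threshold in closed form, assuming positive attack costs and equal defense costs. For an arbitrary usage cost, such as a Wardrop cost, we prove only a qualitative criterion, and only for generic cost parameters (Proposition~\ref{prop:generic}).

The closest technical work is on decomposing marginal probabilities, begun by Dahan, Amin and Jaillet \cite{DAJ} and developed by Matuschke \cite{M1,M2}. In \cite{M1} the attacker picks one member of a set family. It is shown there that marginals suffice for affine covering requirements exactly when the family is ideal, and this yields a linear program for deterrence. The construction in our Lemma~\ref{lem:implement} is Matuschke's. We add that it withstands attacks on arbitrary subsets and extends to graded damage. These papers do not compare the two orders of play. Theorem~\ref{thm:matroid} builds on the attack problem of Cunningham \cite{Cu}.

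Sec.~\ref{sec:model} presents the model and Sec.~\ref{sec:prelim} the preliminary results. Secs.~\ref{sec:NE} and~\ref{sec:SPE} analyze the two games, Sec.~\ref{sec:compare} compares them, and Sec.~\ref{sec:ext} treats graded damage. The proofs are collected in the appendix.

\section{The Model}\label{sec:model}
\subsection{Attacker-Defender Interaction with Multiple Targets}
Let $\E$ be a finite set of facilities. For $x\in\mathbb R^{\E}$ and $X\subseteq\E$ we write $x(X)=\sum_{e\in X}x_e$. The defender secures a set $D\subseteq\E$ and the attacker targets a set $A\subseteq\E$. The facilities in $A\setminus D$ are compromised, and the usage cost of the system becomes $C(A\setminus D)$. We measure it from its pre-attack level, so $C(\emptyset)=0$. Targeting $e$ costs $a_e\ge0$. Securing $e$ costs $p_dw_e$, where $w_e>0$ is a fixed weight and $p_d>0$ is the price of effort. The uniform costs of \cite{WA} are $a\equiv p_a$ and $w\equiv1$.

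A mixed strategy $\sigma$ of the defender has the effort vector $\rho_e(\sigma)=\Pr_\sigma[e\in D]$. The defender's loss and the attacker's utility are
\[
\ell(\sigma,A)=\Ex_\sigma[C(A\setminus D)]+p_d\,w\cdot\rho(\sigma),\qquad
u(\sigma,A)=\Ex_\sigma[C(A\setminus D)]-a(A).
\]
We denote mixed strategies of the attacker by $\tau$, and his set of pure best responses by $\BR(\sigma)$.

In the normal form game $\Gamma$ the players move simultaneously, and $N$ denotes the defender's least loss in a Nash equilibrium (NE). In the sequential game $\games$ the attacker observes $\sigma$, but not its realization $D$, before moving. All subgame perfect equilibria (SPE) give the defender the same loss (Lemma~\ref{lem:losses}), which we denote by $S$. The defender has a \emph{first mover advantage} if $S<N$.

\subsection{Model Discussion}
As in \cite{WA}, a secured facility cannot be compromised and all costs are common knowledge. We use two classes of usage costs.

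First, $C$ has \emph{unit increments} if $0\le C(X\cup\{e\})-C(X)\le1$ for all $X$ and $e$.

Second, $C$ is \emph{coherent} if it is nondecreasing, takes values in $\{0,1\}$, and $C(\E)=1$. This is the usual reliability model of a system that works or fails, and it has unit increments. A set $A$ is \emph{disabling} if $C(A)=1$. The minimal disabling sets are called \emph{cuts}, and $\K$ is the family of cuts. We write $\kappa=\min_{K\in\K}a(K)$ and call the cuts of cost $\kappa$ \emph{cheapest}. For coherent systems we assume throughout that
\begin{equation}\label{eq:kappa}
0<\kappa<1,
\end{equation}
so that disabling the undefended system is profitable but not free. An \emph{$s$--$t$ network} is the coherent system whose facilities are the links of a directed or undirected graph, and which fails when no path from $s$ to $t$ remains.

\section{Equilibrium Losses and Aggregate Defense Effort}\label{sec:prelim}
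We first express the equilibrium losses through one zero-sum game, and then examine when effort vectors are enough. Define
\[
U(\sigma)=\max_A u(\sigma,A)\ge0,\qquad V=\min_\sigma\{U(\sigma)+p_d\,w\cdot\rho(\sigma)\}.
\]
Thus $V$ is the value of the zero-sum game $\Gamma^0$ in which the defender pays the attacker $C(A\setminus D)+p_dw(D)-a(A)$. For $A\in\BR(\sigma)$ we have
\begin{equation}\label{eq:loss}
\ell(\sigma,A)=U(\sigma)+p_d\,w\cdot\rho(\sigma)+a(A).
\end{equation}
Part (a) of the next lemma is the strategic equivalence used in \cite{WA}.

\begin{lemma}\label{lem:losses}
For every usage cost:
\begin{enumerate}[label=(\alph*)]
\item The NE of $\Gamma$ are the pairs $(\sigma,\tau)$ of optimal strategies in $\Gamma^0$. The defender's loss in such a pair is $V+\Ex_\tau[a(A)]$.
\item An SPE exists, and every SPE has loss $S=\min\{\ell(\sigma,A): A\in\BR(\sigma)\}$.
\item Every NE $(\sigma,\tau)$ has loss at least $S$. The inequality is strict if the support of $\tau$ contains two sets with different attack costs.
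\end{enumerate}
\end{lemma}

For $y\in\mathbb R_{\ge0}^{\E}$ let
\[
\Phi(y)=\max_{A\subseteq\E}\{C(A)-y(A)\}.
\]
This is what the attacker would earn from an undefended system if the attack costs were $y$. For a coherent system, $\Phi(y)=(1-\min_{K\in\K}y(K))^+$.

\begin{definition}\label{def:ideal}
A usage cost with unit increments is \emph{ideal} if for each $y\in[0,1]^{\E}$ there is a random set $B\subseteq\E$ with $\Pr[e\in B]\le y_e$ for all $e$ and $\Ex[C(\E\setminus B)]\le\Phi(y)$.
\end{definition}

One can think of $B$ as a backbone on which the system would run if everything else were lost.

\begin{proposition}\label{prop:ideal}
\begin{enumerate}[label=(\alph*)]
\item A coherent system is ideal if and only if $\K$ is an ideal clutter, that is, all vertices of $\{y\ge0: y(K)\ge1\ \forall K\in\K\}$ are $0/1$ vectors.
\item Let a graph have at least $k$ link-disjoint $s$--$t$ paths, where $k$ is a positive integer, and let $F(X)$ be the maximum number of such paths avoiding $X$. Then $C(X)=(k-F(X))^+$ is ideal. In particular, $s$--$t$ networks are ideal.
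\item If $r$ is a matroid rank function, then $C(X)=r(\E)-r(\E\setminus X)$ is ideal. For a graphic matroid this is the number of additional connected components.
\end{enumerate}
\end{proposition}

Other ideal clutters describe node attacks on $s$--$t$ connectivity, reachability of all nodes of a digraph from a root, and intrusion along a path of an attack graph; see \cite{Co}.

\begin{lemma}\label{lem:implement}
If $C$ has unit increments, then $U(\sigma)\ge\Phi(a+\rho(\sigma))$ for every $\sigma$. If $C$ is ideal, then for every $\rho\ge0$ there is a strategy $\sigma$ with $\rho(\sigma)\le\rho$ and $U(\sigma)=\Phi(a+\rho)$.
\end{lemma}

The effort vector still does not determine the payoffs. In an ideal system, however, it determines how low the attacker's utility can be held.

\section{Normal Form Game $\Gamma$}\label{sec:NE}
\subsection{Reduction to Effort Vectors}
Consider the following pair of dual linear programs, where $\tau$ ranges over probability distributions on subsets of $\E$:
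\begin{align}
&\min_{\rho\ge0}\ \ p_d\,w\cdot\rho+\Phi(a+\rho),\label{eq:primal}\\
&\max_{\tau}\ \ \Ex_\tau[C(A)-a(A)]\quad\text{s.t.}\quad \Pr\nolimits_\tau[e\in A]\le p_dw_e\ \ \forall e\in\E.\label{eq:dual}
\end{align}

\begin{theorem}\label{thm:NE}
Let $C$ have unit increments. The value of \eqref{eq:primal} equals $V$ for all cost parameters $(a,w,p_d)$ if and only if $C$ is ideal. In that case the equilibrium effort vectors of $\Gamma$ are exactly the solutions of \eqref{eq:primal}, and every solution of \eqref{eq:dual} is an equilibrium strategy of the attacker.
\end{theorem}

By the ellipsoid method \cite{GLS}, \eqref{eq:primal} is solvable in polynomial time whenever a maximizer in $\Phi(y)$ can be found in polynomial time. In Proposition~\ref{prop:ideal}(b) and (c) this takes a minimum cut computation and a submodular minimization, respectively.

\subsection{Characterization of NE in Ideal Coherent Systems}
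For a coherent system, define the \emph{deterrence effort} $\delta$ and the function $M$ by
\begin{align*}
\delta&=\min\{w\cdot\rho(\sigma):U(\sigma)=0\},\\
M(\phi)&=\min\{w\cdot\rho:\rho\ge0,\ a(K)+\rho(K)\ge\phi\ \ \forall K\in\K\}.
\end{align*}
The function $M$ is convex and piecewise linear. It vanishes for $\phi\le\kappa$ and is positive for $\phi>\kappa$. If the system is ideal, then $\delta=M(1)$ by Lemma~\ref{lem:implement}. In an $s$--$t$ network, $M(\phi)$ is the minimum cost of a flow of value $\phi$, where link $e$ carries $a_e$ units free of charge and any excess at price $w_e$.

Let $\pbar=1/M'(1^-)$, where $M'(1^-)$ is the left derivative at 1. This threshold separates two regimes.

\begin{proposition}\label{prop:regimes}
Let $C$ be coherent and ideal, with $0<\kappa<1$.
\begin{enumerate}[label=(\alph*)]
\item (Type I) If $p_d\le\pbar$, then $V=p_d\delta$, and every NE has loss strictly greater than $p_d\delta$.
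\item (Type II) If $p_d>\pbar$, then in every NE the attacker targets a disabling set with probability 1, and the defender's loss is exactly 1.
\end{enumerate}
\end{proposition}

In the type II regime, a hidden defense leaves the operator no better off than abandoning the system, even when her equilibrium effort is positive.

\section{Sequential Game $\games$}\label{sec:SPE}
\subsection{Properties of SPE}
By \eqref{eq:loss}, a defender who moves first cares about which best response she induces, and prefers a cheap one. For a coherent system, define
\begin{gather}
\nu=\min\{w\cdot x: x\ge0,\ x(K)\ge1\text{ for every cheapest cut }K\},\notag\\
\ptil=\frac1{\min\{\delta,\nu\}},\qquad S^\circ=\min\{p_d\delta,\ V+\kappa\}.\label{eq:ptil}
\end{gather}

\begin{lemma}\label{lem:SPE}
Let $C$ be coherent, with $0<\kappa<1$.
\begin{enumerate}[label=(\alph*)]
\item $S^\circ\le S\le1$, and $V+\kappa\le1$.
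\item If $C$ is ideal or all attack costs are positive, then $S<1$ if and only if $p_d<\ptil$.
\end{enumerate}
\end{lemma}

\subsection{Characterization of SPE on Networks}
To reach the loss $V+\kappa$, the defender needs an optimal strategy of $\Gamma^0$ to which a cheapest cut is a best response. The strategy in Lemma~\ref{lem:implement} may protect the cheapest cuts too often for this. We therefore correlate the same effort differently, along augmenting paths.

\begin{theorem}\label{thm:SPE}
Consider an $s$--$t$ network with $0<\kappa<1$.
\begin{enumerate}[label=(\alph*)]
\item If the attacker is restricted to $\K\cup\{\emptyset\}$, then the SPE loss is $S^\circ$. It is attained by deterrence or with an equilibrium effort vector of $\Gamma$.
\item If the attacker is unrestricted and the graph is undirected, then there are $\sigma$ and $A\in\BR(\sigma)$ with $1-\ell(\sigma,A)\ge\frac12(1-S^\circ)\ge\frac12(1-S)$.
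\end{enumerate}
For rational costs, both strategies can be computed in polynomial time.
\end{theorem}

Part (a) is the network form of the dichotomy in \cite{WA} between deterrence and Nash effort. An unrestricted attacker can exploit the new correlation by striking several cuts together, and the next result shows that this difficulty is inherent.

\begin{theorem}\label{thm:hard}
For acyclic directed $s$--$t$ networks with an unrestricted attacker and rational facility-dependent costs, where some attack costs may be zero and $0<\kappa<1$, it is NP-hard to decide whether $S=S^\circ$. Hence computing $S$ is NP-hard.
\end{theorem}

\section{Comparison of $\Gamma$ and $\games$}\label{sec:compare}
\subsection{First Mover Advantage}
Although $S$ is hard to compute, its comparison with $N$ has a simple answer.

\begin{theorem}\label{thm:main}
Let $C$ be coherent with $0<\kappa<1$, and let the attacker target arbitrary sets. Suppose that
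\begin{enumerate}[label=(\roman*)]
\item $C$ is ideal, or
\item no two subsets of $\E$ have the same attack cost.
\end{enumerate}
Then the defender has a first mover advantage if and only if $p_d<\ptil$. For $p_d\ge\ptil$, every NE and every SPE has loss 1. In case (i) with rational costs, $\ptil$ is computable in polynomial time whenever minimum weight cuts are. This includes every $s$--$t$ network.
\end{theorem}

For an ideal system, convexity gives $\delta=M(1)\le(1-\kappa)M'(1^-)$, so $\pbar<\ptil$. The three cost ranges of \cite{WA} therefore reappear:
\begin{itemize}
\item \emph{Low}, $p_d\le\pbar$. A cheapest deterring strategy is an equilibrium strategy in both games, but it prevents attacks only when it is observed. Here $S=p_d\delta<N$.
\item \emph{Medium}, $\pbar<p_d<\ptil$. Defense has a net benefit only when it is observed. Here $S<N=1$.
\item \emph{High}, $p_d\ge\ptil$. Defense has no net benefit in either game. Here $S=N=1$.
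\end{itemize}
For $n$ facilities in series with uniform costs, we get $\pbar=1/n$ and $\ptil=1/(n(1-p_a))$. These are the thresholds of \cite{WA} for $n$ equally damaging facilities.

\subsection{Two Examples}
\emph{An advantage without deterrence.} Take the graph used in \cite{WA}, with a link $e_1$ in series with two parallel links $e_2,e_3$, and regard it as an $s$--$t$ network. Let $a\equiv0.2$ and $w\equiv1$. Then $M(\phi)=(\phi-0.2)^++(\phi-0.4)^+$, so $\delta=1.4$, $\nu=1$, $\pbar=0.5$ and $\ptil=1$. At $p_d=0.8$, deterrence costs $1.12$, which exceeds the damage. In both games the defender secures $e_1$ with probability $0.2$. In $\Gamma$ the attacker mixes between $\{e_1\}$ and $\{e_2,e_3\}$, and $N=1$. In $\games$ he always strikes $e_1$, and $S=0.96$.

\emph{The hypotheses cannot both be dropped.} Let a system of 50 facilities fail when any two are compromised. Take $a\equiv0.05$, $w\equiv1$ and $p_d=0.0395$. Securing one uniformly random facility and attacking a uniformly random pair is an NE. Indeed, a pair earns the attacker $0.86$, and any other set earns at most $0.85$. The first secured facility saves the defender $0.04$, and each further one saves at most $48/1225<p_d$. This NE has loss $V+\kappa=0.9995$.

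An attack on four facilities is repelled only if three of them are secured. Deterrence thus requires $\rho(A)\ge3\times0.8$ whenever $|A|=4$, and averaging gives $\delta\ge30$. Hence $p_d\delta>1$, and Lemma~\ref{lem:SPE}(a) yields $S=N=V+\kappa$. There is no first mover advantage, although $\nu=25$ and $p_d<\ptil=0.04$.

\section{Model Extensions}\label{sec:ext}
\subsection{Connected Components and Matroid Rank}
We now allow several levels of damage. For loss of matroid rank, both games have explicit solutions.

\begin{theorem}\label{thm:matroid}
Let $C(X)=r(\E)-r(\E\setminus X)$ for a matroid rank function $r$. Assume that $w\equiv1$, that all attack costs are positive, and that $\Phi(a)>0$. Let $A_0$ be a cheapest maximizer of $C(A)-a(A)$. Then
\[
N=\min\{1,p_d\}\,C(A_0),\qquad
S=\begin{cases}p_d\,\Phi(a),&p_d\le1,\\[2pt] p_d\,\Phi(a)-(p_d-1)\,\Phi\big(\tfrac{p_d}{p_d-1}\,a\big),&p_d>1.\end{cases}
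\]
Let $\lambda^*$ be the largest $\lambda$ for which $A_0$ maximizes $C(A)-\lambda a(A)$. Then $1<\lambda^*<\infty$, and the defender has a first mover advantage if and only if $p_d<\lambda^*/(\lambda^*-1)$.
\end{theorem}

For $p_d>1$, the commitment constructed in the proof makes the attacker behave as if the system were undefended and his costs were multiplied by $p_d/(p_d-1)$. It deters attacks on one part of the system and leaves the rest unprotected.

\subsection{Arbitrary Usage Costs}
Without structure on $C$ we have no comparable formula, but a threshold persists for generic costs. The assumptions below hold for all $(a,p_dw)$ outside finitely many hyperplanes, and $C$ need not be monotone.

\begin{proposition}\label{prop:generic}
Suppose that no two subsets of $\E$ have the same attack cost, that $C(A)-a(A)$ has a unique maximizer $A_0$, and that the defender has a unique best reply to each pure attack. Then $S<N$ if and only if $S<C(A_0)$.
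\end{proposition}

Under these assumptions, moving first helps exactly when some commitment beats leaving the system undefended. This is a threshold condition because $S$ is nondecreasing in $p_d$. Computing that threshold for Wardrop costs, or for Proposition~\ref{prop:ideal}(b) with $k\ge2$, remains open.

\newpage
\appendix
\section{Proofs of Section \ref{sec:prelim}}

\begin{proof}[Proof of Lemma \ref{lem:losses}]
(a) Each player's payoff in $\Gamma^0$ differs from that in $\Gamma$ by a term that depends only on the opponent's action. The two games therefore have the same best replies and the same equilibria. Averaging \eqref{eq:loss} over $\tau$ gives the loss.

(b) The minimum is attained, being the least value of finitely many linear programs over compact sets. Breaking all ties in the defender's favor gives an SPE with this loss, and no SPE has a smaller one.

Let $(\sigma,A)$ attain the minimum and write $c(X)=\Ex_\sigma[C(X\setminus D)]$. Let $\sigma_\epsilon$ secure all of $\E$ with probability $\epsilon$ and follow $\sigma$ otherwise. For $A'\in\BR(\sigma_\epsilon)$,
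\[
(1-\epsilon)c(A')-a(A')\ge(1-\epsilon)c(A)-a(A),\qquad c(A)-a(A)\ge c(A')-a(A').
\]
Adding these gives $c(A')\le c(A)$. So $\sigma_\epsilon$ has loss at most $(1-\epsilon)\ell(\sigma,A)+\epsilon p_dw(\E)$ against every best response. Letting $\epsilon\to0$ shows that no SPE has a larger loss.

(c) Every $A$ in the support of $\tau$ lies in $\BR(\sigma)$, so $S\le V+a(A)$ by \eqref{eq:loss}. Take a cheapest such $A$ and compare with (a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ideal}]
(a) Let $P$ be the stated polyhedron. Note that $C(\E\setminus B)=0$ if and only if $B$ meets every cut, that is, $\mathbf 1_B\in P$.

Suppose that $P$ has $0/1$ vertices. Given $y$, put $\phi=1-\Phi(y)$. If $\phi=0$, take $B=\emptyset$. Otherwise $y/\phi\in P$, so $y/\phi$ dominates a convex combination of vectors $\mathbf 1_B\in P$. Draw $B$ from this combination with probability $\phi$, and take $B=\emptyset$ with probability $1-\phi$. This satisfies Definition~\ref{def:ideal}.

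Conversely, a vertex $y$ of $P$ lies in $[0,1]^{\E}$ and has $\Phi(y)=0$. If $C$ is ideal, then $y$ dominates a convex combination of $0/1$ points of $P$. Being a vertex, it equals one of them.

(b) Let $v$ be the minimum of $k$ and the maximum flow value under capacities $y$. Then $\Phi(y)\ge k-v$, as one sees by taking $A=\emptyset$ if $v=k$ and a minimum cut otherwise. Take a flow $f\le y$ of value $v$, orienting undirected links along it. Flows with capacities 1 and value in $[0,k]$ form an integral polytope, so $f$ is the mean of a random $0/1$ flow of value at most $k$. The support $B$ of this random flow satisfies $\Pr[e\in B]=f_e\le y_e$ and $\Ex[C(\E\setminus B)]\le k-v$.

(c) Edmonds \cite{Ed} proved that the maximum of $x(\E)$, over points $x\le y$ in the convex hull of the independent sets, is $\min_A\{r(\E\setminus A)+y(A)\}$. This minimum equals $r(\E)-\Phi(y)$. Write a maximizer $x$ as the marginal vector of a random independent set $B$. Then $\Ex[C(\E\setminus B)]=r(\E)-x(\E)=\Phi(y)$.
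\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:implement}]
Unit increments give $C(A\setminus D)\ge C(A)-|A\cap D|$. Taking expectations and maximizing over $A$ proves the first claim.

For the second, let $y_e=\min\{1,a_e+\rho_e\}$. Dropping a facility of price at least 1 from an attack never lowers its net value, so $\Phi(y)=\Phi(a+\rho)$. Draw $B$ as in Definition~\ref{def:ideal}, and let $b_e=\Pr[e\in B]$. Secure each $e\in B$ with probability $\min\{1,\rho_e/b_e\}$, and secure nothing outside $B$. Then $\rho(\sigma)\le\rho$ and $\Pr[e\in B\setminus D]=(b_e-\rho_e)^+\le a_e$. For every $A$,
\[
C(A\setminus D)\le C(\E\setminus B)+|A\cap(B\setminus D)|.
\]
Taking expectations gives $u(\sigma,A)\le\Phi(a+\rho)$. The reverse bound on $U(\sigma)$ follows from the first claim, because $\Phi$ is nonincreasing.
\end{proof}

\section{Proofs of Section \ref{sec:NE}}

\begin{proof}[Proof of Theorem \ref{thm:NE}]
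Let $C$ be ideal. The two parts of Lemma~\ref{lem:implement} show that \eqref{eq:primal} has value $V$, and that the effort vector of any optimal $\sigma$ solves it. If $\rho$ solves \eqref{eq:primal}, the strategy provided by the lemma is optimal. Its effort vector is exactly $\rho$, since otherwise $w>0$ would give a value below $V$.

Write \eqref{eq:primal} as the minimization of $p_dw\cdot\rho+z$ subject to $z+\rho(A)\ge C(A)-a(A)$ for all $A$. Its dual is \eqref{eq:dual}. If $\tau$ solves the dual, then for every $D$,
\[
\Ex_\tau[C(A\setminus D)-a(A)]+p_dw(D)\ \ge\ V+\sum_{e\in D}\big(p_dw_e-\Pr\nolimits_\tau[e\in A]\big)\ \ge\ V .
\]
So $\tau$ is optimal in $\Gamma^0$.

Now suppose that Definition~\ref{def:ideal} fails at $y$. Then $(y,\Phi(y))$ does not dominate any convex combination of the points $(\mathbf 1_B,C(\E\setminus B))$. By separation, some nonnegative linear functional is strictly smaller at $(y,\Phi(y))$ than at each of these finitely many points. After a small perturbation and a rescaling, it has the form $(w,1)$ with $w>0$. Take this $w$, with $a=0$ and $p_d=1$. Attacking all of $\E$ is then always a best response, so
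\[
V=\min_B\{w(B)+C(\E\setminus B)\}>w\cdot y+\Phi(y).
\]
The value of \eqref{eq:primal} is therefore less than $V$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regimes}]
Substituting $\phi=1-\Phi(a+\rho)$ in Theorem~\ref{thm:NE} gives
\[
V=\min_{\kappa\le\phi\le1}\{1-\phi+p_dM(\phi)\}.
\]
By convexity, $\phi=1$ is a minimizer exactly when $p_d\le\pbar$.

(a) Here $V=p_d\delta>0$. An optimal $\tau$ earns at least $V$ against $D=\emptyset$ in $\Gamma^0$, so it gives positive probability to a disabling set. Such a set costs at least $\kappa>0$. Lemma~\ref{lem:losses}(a) gives the claim.

(b) Let $\rho$ solve \eqref{eq:primal}, so that $\phi<1$. Implement $\rho$ by Lemma~\ref{lem:implement}, using the set $B$ from the proof of Proposition~\ref{prop:ideal}(a). The resulting optimal strategy $\sigma$ has $U(\sigma)=1-\phi>0$, and it secures nothing with probability at least $1-\phi$.

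Let $\tau$ be any optimal strategy of the attacker, so that $(\sigma,\tau)$ is an NE. Each set in the support of $\tau$ earns $U(\sigma)>0$ and is therefore disabling. The action $D=\emptyset$ is in the support of $\sigma$ and loses 1 against $\tau$, so the equilibrium loss is 1. By Lemma~\ref{lem:losses}(a) the loss in an NE depends only on $\tau$, so every NE has loss 1.
\end{proof}

\section{Proofs of Section \ref{sec:SPE}}

\begin{proof}[Proof of Lemma \ref{lem:SPE}]
(a) Securing nothing shows that $S\le1$ and $V\le1-\kappa$. Let $A\in\BR(\sigma)$. If $A$ is not disabling, then $U(\sigma)=0$ and $\ell(\sigma,A)\ge p_d\delta$. If $A$ is disabling, then \eqref{eq:loss} gives
\begin{equation}\label{eq:lower}
\ell(\sigma,A)\ \ge\ U(\sigma)+p_d\,w\cdot\rho(\sigma)+\kappa\ \ge\ V+\kappa .
\end{equation}

(b) Suppose that $p_d\delta\ge1$ and $p_d\nu\ge1$, and let $A\in\BR(\sigma)$. If $A$ is not disabling, the loss is at least $p_d\delta\ge1$. Otherwise put $h=1-\kappa-U(\sigma)\ge0$ and $\rho=\rho(\sigma)$. A cheapest cut $K$ earns at least $1-\rho(K)-\kappa$, so $\rho(K)\ge h$. Hence $w\cdot\rho\ge\nu h$, and \eqref{eq:lower} gives $\ell(\sigma,A)\ge1-h+p_d\nu h\ge1$.

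If $p_d\delta<1$, deterrence gives $S<1$. Finally, suppose that $p_d\nu<1$, and let $x$ attain $\nu$. For small $\epsilon>0$, a strategy with $\rho(\sigma)\le\epsilon x$ secures nothing with probability close to 1. Every best response to it is then a best response to no defense, that is, a disabling set of cost $\kappa$. We can choose such a strategy with $U(\sigma)\le1-\kappa-\epsilon$:
\begin{itemize}
\item If $C$ is ideal, apply Lemma~\ref{lem:implement} to $\epsilon x$. For small $\epsilon$, every cut has $a(K)+\epsilon x(K)\ge\kappa+\epsilon$.
\item If all attack costs are positive, secure the single facility $e$ with probability $\epsilon x_e$. Every best response is now a cheapest cut $K$. By minimality, it is repelled with probability $\epsilon x(K)\ge\epsilon$.
\end{itemize}
By \eqref{eq:loss}, $S\le1-\epsilon+\epsilon p_d\nu<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:SPE}]
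The maximum defining $\Phi$ is attained on $\K\cup\{\emptyset\}$. Thus Lemma~\ref{lem:implement} also holds for the restricted attacker, and the restriction changes neither $V$ nor $\delta$. The proofs of Lemmas~\ref{lem:losses} and~\ref{lem:SPE}(a) apply unchanged, so $S^\circ$ is a lower bound in both settings. Deterrence achieves $p_d\delta$. Since $S^\circ\le1$, it remains to achieve the loss $V+\kappa$ in (a) and $\frac12(1+V+\kappa)$ in (b).

\emph{The strategy.} Let $\rho$ solve \eqref{eq:primal}, and put $\phi=1-\Phi(a+\rho)$ and $h=\phi-\kappa\ge0$. Then $V+\kappa=1-h+p_dw\cdot\rho$. By the max-flow min-cut theorem, there are a flow $g$ of value $\kappa$ within capacities $a$ and a flow $f$ of value $\phi$ within capacities $a+\rho$. Regard a flow as an antisymmetric function on the two directions $\vec e$ of each link. Decompose $f-g$ into cycles and simple $s$--$t$ paths that use only directions on which $f-g$ is positive. The paths have total weight $h$. In a directed graph they may traverse links backward.

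Let $\theta=1$ in (a) and $\theta=\frac12$ in (b). Draw each path $Q$ with probability $\theta$ times its weight. With the remaining probability $1-\theta h$, secure nothing. Let $\pi_e$ be the probability that a path containing $e$ is drawn, and secure each $e\in Q$ with probability $\min\{1,\theta\rho_e/\pi_e\}$. The effort vector is at most $\theta\rho$. For either direction $\vec e$ of a link,
\begin{equation}\label{eq:residual}
\Pr[\vec e\in Q,\ e\notin D]\ \le\ \theta\big(f(\vec e)-g(\vec e)-\rho_e\big)^+\ \le\ \theta\big(a_e-g(\vec e)\big).
\end{equation}
We claim that every permitted disabling attack $A$ satisfies
\begin{equation}\label{eq:claim}
\Pr[\text{a path is drawn and }C(A\setminus D)=1]\ \le\ a(A)-\kappa .
\end{equation}
Let $R$ be the set of nodes reachable from $s$ after deleting $A$, and let $K\subseteq A$ be the set of links leaving $R$. We take $\vec e$ to point out of $R$ for $e\in K$. The net flow of $g$ out of $R$ is $\kappa$.

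\emph{Case (a).} By minimality, $A=K$, and the attack succeeds only if $D\cap K=\emptyset$. The drawn path must then leave $R$ through an unsecured link of $K$, or backward along a directed link $e$ that enters $R$. For each such entering link, the second event has probability at most $(g_e-f_e)^+\le g_e$. By \eqref{eq:residual}, the probability in \eqref{eq:claim} is at most
\[
\sum_{e\in K}\big(a_e-g(\vec e)\big)+\sum_{e\text{ enters }R}g_e=a(K)-\kappa,
\]
where the second sum is absent in an undirected graph.

\emph{Case (b).} Consider the part of $Q$ that begins with its last link out of $R$. If the attack succeeds, this part contains a compromised link. That link is either a link of $K$ traversed outward or a link of $A\setminus K$. Since $|g(\vec e)|\le a_e$ and $\theta=\frac12$, the right side of \eqref{eq:residual} is always at most $a_e$. Each link is used in only one direction, so the probability in \eqref{eq:claim} is at most $\frac12(a(K)-\kappa)+a(A\setminus K)\le a(A)-\kappa$.

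By \eqref{eq:claim}, no permitted attack earns more than $1-\theta h-\kappa$, which is nonnegative. A cheapest cut earns at least this amount, because it succeeds whenever no path is drawn. It is therefore a best response, and the loss is at most
\[
1-\theta h+\theta p_dw\cdot\rho=1-\theta+\theta(V+\kappa).
\]
For $\theta=1$ the strategy is optimal in the restricted zero-sum game, so its effort vector is exactly $\rho$.

The construction needs only minimum cost flows and path decompositions. The choices on different links need not be independent, so one uniform random number can be used for all of them. This keeps the support polynomial, here and for the deterring strategy.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We reduce from 3-SAT. Let $q$ be the number of variables plus the number of clauses.

\emph{Construction.} A \emph{track} $i$ is a directed path $s,v_i^1,\dots,v_i^6,t$ with its own interior nodes. Its first link, its middle link $v_i^3v_i^4$ and its last link are \emph{hard}. Its other four links are \emph{soft}. We create tracks in the following order: two tracks $F$ and $G$, a track $x^-$ for each variable $x$, a track for each occurrence of a literal in a clause, a track $x^+$ for each variable $x$, and a track $H$. The tracks $F,G,H$ have weight $c_i=(q+1)\eta$ and the others have weight $c_i=\eta$, where $\eta$ is chosen so that $\sum_ic_i=\frac13$.

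The remaining links are \emph{connectors}. One goes from $v_F^1$ to $v_G^3$. The others are added to form $q$ internally disjoint paths from $v_G^4$ to $v_H^6$, called \emph{threads}:
\begin{itemize}
\item The thread of a clause passes through the middle links of its three occurrence tracks.
\item The thread of a variable $x$ passes through the middle link of $x^-$, then through one node of each occurrence track $i$ of $x$, and then through the middle link of $x^+$. The node is $v_i^2$ for a positive literal and $v_i^5$ for a negative literal.
\end{itemize}
Threads visit tracks in increasing order. Thus every connector leads to a later track, and the graph is acyclic.

Attack costs are $c_i$ on the hard links of track $i$, 0 on soft links, and 1 on connectors. Let $p_d=1$. Let $w_e=\epsilon:=1/(2|\E|)$ on soft links and $w_e=2$ elsewhere.

The $s$--$t$ paths without soft links are exactly those of the form $s,v_F^1,v_G^3,v_G^4$, a thread, $v_H^6,t$. Hence $\kappa=q\eta\in(0,1)$. A disabling set of cost $\kappa$ consists of exactly one middle link from each thread, together with some soft links. We call the $q$ tracks containing these middle links \emph{selected}.

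\emph{Step 1: the optimal effort is unique.} Let $\rho^*_e=c_i$ on the soft links of track $i$, and $\rho^*_e=0$ elsewhere. Every cut meets every track, and the first links form a cut. So $\Phi(a+\rho^*)=\frac23$.

Let $J_i$ consist of the first links of all tracks before $i$ and the last links of all tracks after $i$. It costs $\frac13-c_i$. After it is deleted, track $i$ is the only $s$--$t$ path.

Given $\rho\ge0$, let $z$ be its total on links that are not soft, and let $m=\max_e(\rho_e^*-\rho_e)^+$. Attacking all first links, or attacking $J_i$ and one soft link of track $i$, shows that $\Phi(a+\rho)\ge\frac23-z+m$. The objective of \eqref{eq:primal} at $\rho$ therefore exceeds that at $\rho^*$ by at least
\[
z+m+\epsilon\sum_{e\text{ soft}}(\rho_e-\rho_e^*)\ \ge\ z+\frac m2+\epsilon\sum_{e\text{ soft}}(\rho_e-\rho_e^*)^+ .
\]
This is positive unless $\rho=\rho^*$. Deterrence requires $z\ge\frac23$, so $p_d\delta\ge\frac43>V+\kappa$ and $S^\circ=V+\kappa$.

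\emph{Step 2: the optimal strategy in $\Gamma^0$ is unique.} An optimal $\sigma$ has effort $\rho^*$ and $U(\sigma)=\frac23$. So it secures only soft links, and it repels every attack $A$ with probability at least $\frac13-a(A)$.

Apply this to the attack on $J_i$ and all soft links of track $i$. It follows that these four soft links are secured together with probability at least $c_i$. Each is secured with probability exactly $c_i$. So all four are secured on one event $T_i$ of probability $c_i$, and none is secured otherwise.

Next consider three disabling sets:
\begin{itemize}
\item the links leaving $\{s\}\cup\{v_i^1:i\ne F\}$;
\item the links leaving $\{s,v_G^2,v_G^3\}\cup\{v_i^1:\text{all }i\}$;
\item the links entering $\{t\}\cup\{v_i^6:i\ne H\}$.
\end{itemize}
For $j=F,G,H$ respectively, the set consists of one hard link of track $j$ and one soft link of every other track. Hence
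\[
\Pr\Big[\bigcup_{i\ne j}T_i\Big]\ \ge\ \tfrac13-c_j=\sum_{i\ne j}\Pr[T_i],
\]
and the events $T_i$ with $i\ne j$ are almost surely disjoint. Any two tracks avoid one of $F,G,H$, so all the $T_i$ are disjoint. The unique optimal strategy $\sigma^*$ thus secures exactly the soft links of track $i$ with probability $c_i$, and secures nothing with probability $\frac23$.

\emph{Step 3: reformulation.} By the proof of Lemma~\ref{lem:SPE}(a), $S=V+\kappa$ if and only if some disabling set $A$ of cost $\kappa$ is a best response to $\sigma^*$. Such a set is repelled on $T_i$ for every unselected track $i$, and these events have total probability $\frac13-\kappa$. Therefore $A$ earns $U(\sigma^*)=\frac23$ if and only if it succeeds on $T_i$ for every selected track $i$.

\emph{Step 4: such an attack yields a satisfying assignment.} Set $x$ to true if $x^+$ is selected and to false if $x^-$ is selected. Suppose that the selected occurrence track $i$ of some clause carries a false literal.

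If the literal is $x$, then the thread of $x$ is intact from $v_i^2$ onward. On $T_i$ the path $s,v_i^1,v_i^2$ continues along it to $t$. If the literal is $\neg x$, then the thread of $x$ is intact up to $v_i^5$. On $T_i$ it continues through $v_i^6$ to $t$. In both cases the attack is repelled on $T_i$, contrary to Step 3. So every clause contains a true literal.

\emph{Step 5: a satisfying assignment yields such an attack.} Select $x^+$ or $x^-$ according to the value of $x$, and select one true literal in each clause. Let $A$ consist of the selected middle links and all soft links. It is disabling and costs $\kappa$. Let $R$ be the set of nodes reachable from $s$ after deleting $A$.

For a selected track $i$ we have $v_i^1,v_i^3\in R$ and $v_i^4\notin R$. If $v_i^2$ lies on a thread, then the literal is positive and true, so $v_i^2\in R$. The node $v_i^5$ is not in $R$: either it lies on no thread, or the literal is negative and true and its thread is cut earlier. Restoring the soft links of track $i$ therefore adds at most $v_i^2$ to the reachable set. The attack succeeds on $T_i$, as Step 3 requires.

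Thus $S=S^\circ$ if and only if the formula is satisfiable. Since $S^\circ$ is computable in polynomial time, computing $S$ is NP-hard.
\end{proof}

\section{Proof of Section \ref{sec:compare}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Hypothesis (ii) implies that all attack costs are positive, so Lemma~\ref{lem:SPE}(b) applies in both cases. Every NE has loss at least $S$. It also has loss at most 1, because the defender can secure nothing. If $p_d\ge\ptil$, then $S=1$, so all equilibrium losses equal 1.

Now let $p_d<\ptil$, so that $S<1$. In case (i), Proposition~\ref{prop:regimes} gives $S\le p_d\delta<N$ when $p_d\le\pbar$, and $S<1=N$ when $p_d>\pbar$.

In case (ii), take any NE $(\sigma,\tau)$. If $\tau$ is not pure, its loss exceeds $S$ by Lemma~\ref{lem:losses}(c). Suppose that $\tau$ is the pure attack $A$. This set is disabling, since otherwise the defender would secure nothing and the attacker would deviate to a cheapest cut. As $a(A)>0$, the attack must succeed against some $D$ in the support of $\sigma$. Every action in that support has the equilibrium loss, which is thus at least $1>S$.

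Finally, in case (i), both $\delta=M(1)$ and $\nu$ are values of linear programs. Separation for the first is a minimum weight cut problem with weights $a+\rho$. Separation for the second asks for a cheapest cut minimizing $x(K)$. This is a minimum weight cut problem with weights $a+\epsilon x$, where $\epsilon=1/(d(1+x(\E)))$ and $d$ is a common denominator of the $a_e$. The equivalence of separation and optimization \cite{GLS} completes the proof.
\end{proof}

\section{Proofs of Section \ref{sec:ext}}

\begin{proof}[Proof of Theorem \ref{thm:matroid}]
The function $C$ is supermodular, and it is ideal by Proposition~\ref{prop:ideal}(c). Since $\Phi(a)>0$, we have $A_0\ne\emptyset$ and $a(A_0)>0$, so $\lambda^*$ is finite. Since $A_0$ is a cheapest maximizer, it remains a maximizer for $\lambda$ slightly above 1, so $\lambda^*>1$.

\emph{Inducing an attack.} Let $A'$ maximize $C(A)-a(A)$ among its own subsets, and put $m=C(A')-a(A')$. We claim that some $\rho\ge0$ vanishing on $A'$ satisfies
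\begin{equation}\label{eq:induce}
\Phi(a+\rho)=m,\qquad \rho(\E)\le\Phi(a)-m .
\end{equation}
The first condition holds for $\rho=\mathbf 1_{\E\setminus A'}$ by unit increments. Among the vectors that satisfy it and vanish on $A'$, take one with least $\rho(\E)$. Each $e$ with $\rho_e>0$ lies in some maximizer of $C(A)-a(A)-\rho(A)$, since otherwise $\rho_e$ could be reduced. By supermodularity, the union $T$ of all maximizers is a maximizer. Hence $m=C(T)-a(T)-\rho(\E)\le\Phi(a)-\rho(\E)$, which proves the claim.

The strategy that Lemma~\ref{lem:implement} gives for this $\rho$ never secures a facility of $A'$, so $A'$ is a best response to it. Writing $\Psi(A)=(p_d-1)C(A)-p_da(A)$, we obtain
\begin{equation}\label{eq:upper}
S\ \le\ C(A')+p_d(\Phi(a)-m)=p_d\Phi(a)-\Psi(A').
\end{equation}

\emph{The sequential game.} If $p_d\le1$, then $A'=\emptyset$ maximizes $\Psi$. If $p_d>1$, a maximizer $A'$ of $\Psi$ satisfies
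\[
C(A')-C(A)\ \ge\ \tfrac{p_d}{p_d-1}\,a(A'\setminus A)\ \ge\ a(A'\setminus A)\qquad\text{for all }A\subseteq A'.
\]
In both cases \eqref{eq:upper} applies and gives $S\le p_d\Phi(a)-\max\Psi$.

Conversely, let $A\in\BR(\sigma)$, $\rho=\rho(\sigma)$ and $c=\Ex_\sigma[C(A\setminus D)]\in[0,C(A)]$. By Lemma~\ref{lem:implement}, $c-a(A)=U(\sigma)\ge\Phi(a)-\rho(\E)$. Hence
\[
\ell(\sigma,A)=c+p_d\rho(\E)\ \ge\ p_d\Phi(a)-\big[(p_d-1)c-p_da(A)\big].
\]
The bracket is at most $\Psi(\emptyset)=0$ if $p_d\le1$, and at most $\Psi(A)$ otherwise. So $S=p_d\Phi(a)-\max\Psi$, which is the stated formula.

\emph{The normal form game.} Put $\mu=\min\{1,p_d\}$. Attacking $A_0$ with probability $\mu$, and nothing otherwise, is feasible in \eqref{eq:dual} and has value $\mu\Phi(a)$. In \eqref{eq:primal}, the vector $\rho=0$ has value $\Phi(a)$, and the vector in \eqref{eq:induce} for $A'=\emptyset$ has value at most $p_d\Phi(a)$. So $V=\mu\Phi(a)$ and this attack strategy is optimal. Its equilibrium loss is $V+\mu a(A_0)=\mu C(A_0)$.

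The same argument shows that $\Gamma^0$ with attack costs $\lambda a$, where $1<\lambda<\lambda^*$, has value $\mu\Phi(\lambda a)=V-(\lambda-1)\mu a(A_0)$. A strategy $\tau$ that is optimal for the original costs guarantees $V-(\lambda-1)\Ex_\tau[a(A)]$ in that game. Thus $\Ex_\tau[a(A)]\ge\mu a(A_0)$, and $N=\mu C(A_0)$.

\emph{Comparison.} For $p_d\le1$ we have $N-S=p_da(A_0)>0$. For $p_d>1$ we have $N-S=\max\Psi-\Psi(A_0)$. This is positive exactly when $p_d/(p_d-1)>\lambda^*$, that is, when $p_d<\lambda^*/(\lambda^*-1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
Securing nothing shows that $S\le C(A_0)$. Suppose that $S<C(A_0)$, and take an NE $(\sigma,\tau)$. If $\tau$ is not pure, its loss exceeds $S$ by Lemma~\ref{lem:losses}(c). If $\tau$ is a pure attack $A$, then $\sigma$ is the unique best reply $D$, and $D\subseteq A$ because $w>0$. All attack costs are positive, so $A\setminus D$ would be a better attack unless $D=\emptyset$. Hence $D=\emptyset$ and $A=A_0$, and the loss is $C(A_0)>S$.

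Suppose instead that $S=C(A_0)$. For any $D$ and small $\epsilon>0$, the set $A_0$ is the best response to securing $D$ with probability $\epsilon$ and nothing otherwise. This commitment has loss at least $S$, so $C(A_0\setminus D)+p_dw(D)\ge C(A_0)$. Thus $(\emptyset,A_0)$ is an NE with loss $S$, and $N=S$.
\end{proof}

\end{document}
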